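# From Ellipse to Cycloid: The Trajectory of EM Iterations in Mixed Linear Regression at Every SNR

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which curve the Expectation-Maximization (EM) algorithm follows in symmetric two-component Mixed Linear Regression (2MLR) when the responses are noisy. Without noise, Luo and Hashemi showed that the population iterates lie on a cycloid. With noise, global convergence is known, but the trajectory has been described only as a perturbation of the cycloid at high signal-to-noise ratio (SNR). We first show that the noisy update is an exact average of cycloid-type updates over a random angle. We then prove that, at every SNR $\eta$, EM with equal fitted weights has an invariant curve that attracts all nonzero iterates in its plane. After normalization, this curve is at Hausdorff distance $\Theta(\eta^2)$ from the ellipse $\mathtt x^2+3\mathtt y^2=1$ as $\eta\to0$, and at distance $1/(\pi\eta^2)+\mathcal O(\eta^{-3})$ from the cycloid as $\eta\to\infty$. The distance of an iterate from the curve decays as a power of its estimation error, with an explicit exponent strictly between 2 and 3. Finite-sample EM stays within the statistical error of the corresponding surface of revolution, without sample splitting. When the weights are learned from unbalanced data, the low-SNR picture fails, and the iterates overshoot the truth by an unbounded factor.

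## 1 Introduction

Mixed linear regression describes responses generated by several linear models whose labels are not observed. We consider the symmetric two-component model
$$y=(-1)^{z+1}\langle\theta^*,x\rangle+\varepsilon,\tag{1}$$
where $x\in\mathbb R^d$ is the covariate, $\varepsilon$ is noise, and the label $z\in\{1,2\}$ has distribution $\pi^*$. EM estimates $\theta^*$ by alternating between soft labeling and least squares.

Luo and Hashemi [2024] found that, without noise, every population iterate after the initial one lies on a cycloid. The iterates lie on a curve because the noiseless update ignores the length of its argument. With any positive noise the update is a diffeomorphism onto an open set, so no curve can contain all the iterates. Does EM still have a trajectory of its own, and what is its shape?

**Related Works.** Balakrishnan et al. [2017] proved local convergence of EM for 2MLR. Kwon et al. [2019] proved global convergence at every SNR, classified the fixed points, and showed that the iterates stay in $\mathrm{span}\{\theta^0,\theta^*\}$. Kwon et al. [2021] obtained statistical rates in all SNR regimes and local super-linear convergence at high SNR. Chandrasekher et al. [2023] derived explicit recursions for the hard-label variant with fresh samples.

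The closest work is Luo and Hashemi [2025]. They study the location of the saddle point as a function of the SNR, and their Proposition 9 bounds the deviation of one update from its noiseless limit at high SNR. Luo and Hashemi [2026] relate the same operators to score matching. To our knowledge, no invariant curve joining the saddle to the truth has been described at finite SNR.

Our construction borrows from population dynamics, where competitive systems have an attracting invariant hypersurface called the *carrying simplex* [Hirsch, 1988, 2008]. Constructing it by iterating order-convex regions and comparing them along rays is an idea from that literature; see Mierczyński and Baigent [2021]. We observe that EM is a competitive map and give a self-contained, quantitative version of the construction. The rate in terms of the SNR, the exponent, the smoothness at $\theta^*$ and the limiting shapes require arguments specific to EM.

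**Contributions.**

- We represent the law of $yx$ by a circle. This explains the cycloid and extends the noiseless update formula to every SNR and all mixing weights (Theorem 3.1).
- We construct the attracting curve, find the exact exponent of approach to it, and identify its shape at both ends of the SNR range (Theorem 4.1). We transfer the attraction to finite samples (Theorem 5.1).
- For learned weights, we find the leading term of the largest deviation from the cycloid at high SNR and prove an overshoot at low SNR (Propositions 4.4 and 4.5).

## 2 Problem Setup

**Notation.** By rescaling, we take the noise variance to be one. Put
$$\eta:=\|\theta^*\|>0,\qquad s:=\sqrt{1+\eta^2},\qquad \kappa:=\eta/s,\qquad \varsigma:=(-1)^{z+1}.$$
The letters $c,C$ denote positive universal constants, and subscripts indicate dependence on parameters. We write $\asymp$ for equality up to universal factors and $d_H$ for Hausdorff distance.

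**Assumptions.** We assume $d\ge2$, $x\sim\mathcal N(0,I_d)$ and $\varepsilon\sim\mathcal N(0,1)$, with $x,\varepsilon,z$ independent.

**EM Updates.** Encode the fitted weights by $\tanh\nu=\pi(1)-\pi(2)$. The population updates for $\theta$ and $\tanh\nu$ are
$$M(\theta,\nu)=\mathbb E[\tanh(y\langle x,\theta\rangle+\nu)\,yx],\qquad N(\theta,\nu)=\mathbb E\tanh(y\langle x,\theta\rangle+\nu).$$
Unless stated otherwise, we study $\theta^{t+1}=M(\theta^t):=M(\theta^t,0)$. This is the iteration of Balakrishnan et al. [2017] and Kwon et al. [2019], and it does not depend on $\pi^*$. It coincides with learned-weight EM when $\pi^*$ is balanced and $\nu^0=0$. Its finite-sample version is
$$M_n(\theta)=\Big(\frac1n\sum_{i=1}^n x_ix_i^\top\Big)^{-1}\frac1n\sum_{i=1}^n\tanh(y_i\langle x_i,\theta\rangle)\,y_ix_i .$$

**Trajectory-Relevant Quantities.** Fix a plane $\Pi$ containing $\theta^*$, with orthonormal basis $\hat e_1=\theta^*/\eta$ and $\hat e_2$. For $\theta=a\hat e_1+b\hat e_2\neq0$, put
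$$r:=\|\theta\|,\qquad\rho:=a/r,\qquad\varphi:=\arcsin|\rho|,\qquad A:=sr,\qquad\alpha:=\kappa\rho .$$
A superscript $+$ denotes the value after one update. We write $\mathcal Q:=\{a,b\ge0\}$ and order its points coordinatewise. The closed cycloid $\mathcal C$ and the ellipse $\mathcal E$ are
$$\mathcal C:=\Big\{\tfrac2\pi\big(\pm(\varphi+\sin\varphi\cos\varphi),\ \pm\cos^2\varphi\big):0\le\varphi\le\tfrac\pi2\Big\},\qquad \mathcal E:=\{\mathtt x^2+3\mathtt y^2=1\}.$$

## 3 Population EM Updates

Let $\vartheta$ be $\arcsin$ on $[-1,1]$, extended by $\pm\pi/2$ outside. The following variables are independent of each other and of $\varsigma$:

- $R$ has density $e^{-u}$ and $\tilde R$ has density $ue^{-u}$, on $u>0$;
- $L$ has density $\frac12\operatorname{sech}^2$;
- $\omega$ is uniform on the unit circle of $\Pi$.

**Theorem 3.1 (Rolling Circle Representation).** The projection of $yx$ onto $\Pi$ has the law of $\varsigma R(\theta^*+s\omega)$. Consequently, for all $\theta\ne0$, $\nu$ and $\pi^*$,
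$$M(\theta,\nu)=\frac2\pi\,\mathbb E\Big[\Phi\,\theta^*+s\cos\Phi\,\frac{\theta}{\|\theta\|}\Big],\qquad\Phi:=\vartheta\Big(\alpha+\frac JA\Big),\qquad J:=\frac{L+\varsigma\nu}{\tilde R}.\tag{2}$$

**Special cases.** In the noiseless limit, $s/\eta\to1$ and $J/A\to0$, and (2) becomes Corollary 3.3 of Luo and Hashemi [2024]. The vector $\theta^*+\eta\omega$ is the velocity of a point on a wheel rolling with velocity $\theta^*$. The noiseless update integrates this velocity over arcs of the wheel, which is why a cycloid appears. Noise enlarges the circle and randomizes the endpoints of the arcs.

For $\nu=0$ we write
$$M(\theta)=sP\,\theta/r+Q\,\theta^*,\qquad P:=\tfrac2\pi\mathbb E\cos\Phi,\qquad Q:=\tfrac2\pi\mathbb E\Phi .$$
Both coefficients depend only on $(A,\alpha)$. The first is positive and even in $\alpha$. The second is odd in $\alpha$ and has its sign. Hence $M$ commutes with the reflections of $\Pi$ in both axes and preserves the sign of each coordinate, so it suffices to study $\mathcal Q$.

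**Proposition 3.2 (Competition and Radial Contraction).** Let $H$ be the Jacobian of $M$ on $\Pi$.

1. $M$ is a smooth diffeomorphism of $\Pi$ onto an open convex set, and $\|M\|\le s$.
2. $H$ is positive definite, and $H_{12}<0$ when $a,b>0$. For $\theta,\theta'\in\mathcal Q$, the inequality $M(\theta')\le M(\theta)$ implies $\theta'\le\theta$.
3. There is a universal $c_0\in(0,1)$ such that, with $q:=1-c_0\kappa^2$,
$$M(\lambda\theta)\le\lambda^qM(\theta)\qquad(\theta\in\mathcal Q,\ r\ge\eta/6,\ \lambda\ge1).$$
4. $\langle M(\theta),\theta/r\rangle\ge m(r):=s^2r/\sqrt{1+35s^2r^2}$. The function $m$ is increasing, and $m(r)>r$ on $(0,\eta/6]$.
5. Each positive half-axis contains exactly one fixed point. These are $\theta^*$ and a point $\theta^\perp=b_\eta\hat e_2$.

Part 5 is known [Kwon et al., 2019]. Part 2 says that the signal coordinate $a$ and the spurious coordinate $b$ compete: increasing either one lowers the next value of the other.

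## 4 Population Level Analysis

For independent standard Gaussians $\xi,\xi'$, define
$$\lambda_\perp:=s^{-1}\mathbb E[\xi^2\operatorname{sech}(\kappa\xi\xi')],\qquad\lambda_\parallel:=s^{-3}\mathbb E[\xi^2\xi'^2\operatorname{sech}(\kappa\xi\xi')],\qquad p(\eta):=\frac{\log\lambda_\parallel}{\log\lambda_\perp}.$$

**Theorem 4.1 (Trajectory at Every SNR).** For every $\eta>0$ there is a closed $C^2$ hypersurface of revolution $\Sigma_\eta=-\Sigma_\eta$ about the axis $\mathbb R\theta^*$ that meets each ray from the origin once. Together with its section $\Gamma_\eta:=\Sigma_\eta\cap\Pi$, it has the following properties.

**(a) Invariance.** $M(\Sigma_\eta)=\Sigma_\eta$, and $\Sigma_\eta$ contains every compact set $S\not\ni0$ with $M(S)=S$. The set $\Gamma_\eta\cap\mathcal Q$ is an arc from $\theta^\perp$ to $\theta^*$, along which $a$ strictly increases and $b$ strictly decreases.

**(b) Attraction.** Every nonzero orbit approaches $\Sigma_\eta$ without crossing it. If $\eta/6\le\|\theta^0\|\le6\eta$, then for all $t$,
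$$\operatorname{dist}(\theta^t,\Sigma_\eta)\le C\eta\,q^t .$$
If moreover $\rho^0\ne0$, then
$$\operatorname{dist}(\theta^t,\Sigma_\eta)\le C\eta\,|\rho^0/\rho^t|^{c}.\tag{3}$$

**(c) Exponent.** We have $2<p(\eta)<3$. If $0<|\rho^0|<1$ and $\theta^0\notin\Sigma_\eta$, then
$$\lim_{t\to\infty}\frac{\operatorname{dist}(\theta^t,\Sigma_\eta)}{\|\theta^t-\operatorname{sgn}(\rho^0)\theta^*\|^{p(\eta)}}\quad\text{exists in }(0,\infty).$$

**(d) Shape.**
$$d_H(\Gamma_\eta/\eta,\mathcal E)=\Theta(\eta^2)\quad(\eta\to0),\qquad d_H(\Gamma_\eta/\eta,\mathcal C)=\frac1{\pi\eta^2}+\mathcal O(\eta^{-3})\quad(\eta\to\infty).$$

A uniformly random initial direction has $|\rho^0|$ of order $d^{-1/2}$. By (3), every iterate whose correlation with $\theta^*$ is bounded below then has relative distance $\mathcal O(d^{-c/2})$ from the curve, uniformly in the SNR. In high dimension, EM therefore approaches the curve near the saddle and follows it all the way to the truth.

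**Proof Sketch of Theorem 4.1.** We apply $M$ to regions of $\mathcal Q$ that are closed under decreasing either coordinate. Competition preserves this class, and radial contraction makes the induced map a contraction. The outer boundary of its fixed region is the curve. At low SNR the ellipse is invariant up to relative error $\mathcal O(\eta^4)$, and dividing by $1-q\asymp\eta^2$ gives the first estimate in (d). The remaining parts use the next three propositions. The full proof is in Appendix C.

**Proposition 4.2 (Recurrence Relation).** For $a,b>0$,
$$\tan\varphi^+=(1+\kappa^2G)\tan\varphi,\qquad G:=\frac{Q}{\alpha P}.$$
We always have $G\ge1$, and $G\le2$ if $\alpha\le1/2$. If $r\ge\eta/6$, then $G\asymp(\kappa^2\cos^2\varphi+s^{-2})^{-1/2}$.

The cosine inequality of Kwon et al. [2019] corresponds to the smaller factor $\sqrt{1+2\kappa^2}$ in place of $1+\kappa^2$. At high SNR, our two-sided estimate shows that the angle converges quadratically until $\cos\varphi\asymp1/\eta$, and linearly afterwards.

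**Proposition 4.3 (Rates at the Truth).** We have $H(\theta^*)=\operatorname{diag}(\lambda_\parallel,\lambda_\perp)$ and
$$0<\lambda_\perp^3<\lambda_\parallel<\lambda_\perp^2<1 .$$
Moreover, $p(\eta)\to3$ both as $\eta\to0$ and as $\eta\to\infty$.

The inequality $\lambda_\parallel<\lambda_\perp^2$ gives $\Gamma_\eta$ finite curvature at $\theta^*$, whereas the cycloid has infinite curvature there.

**Proposition 4.4 (Arbitrary Weights at High SNR).** Let $\eta\ge1$ and $r\ge\eta/6$, let $\nu,\pi^*$ be arbitrary, and put $e:=C(1+|\nu|)^{3/2}\eta^{-3}$. The signed distance of $M(\theta,\nu)/\eta$ from $\mathcal C$, taken positive outside, lies in $[-e,\ 1/(\pi\eta^2)]$. If $\theta\perp\theta^*$, it is at least $1/(\pi\eta^2)-e$.

The weights thus have no leading-order effect on the largest deviation at high SNR. At low SNR they change the scale of the trajectory.

**Proposition 4.5 (Overshoot with Learned Weights).** Fix $\pi^*\ne(\frac12,\frac12)$ and $\rho^0\ne0$. Run
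$$\theta^{t+1}=M(\theta^t,\nu^t),\qquad\tanh\nu^{t+1}=N(\theta^t,\nu^t)$$
from $\|\theta^0\|=\eta$ and $\nu^0=0$. For all sufficiently small $\eta$,
$$\sup_t\|\theta^t\|/\|\theta^*\|\ge c_{\pi^*,\rho^0}\,\eta^{-1/2}.$$

This includes the initialization $\theta^0=\theta^*$. The uniform bounds in Theorem 4.1(b) therefore cannot extend to learned weights.

## 5 Finite-sample Level Analysis

Put $\Delta_n:=\sqrt{(d+\log(1/\delta))/n}$, where $n\ge3$ and $0<\delta<1$.

**Theorem 5.1 (Trajectory at the Finite-sample Level).** Suppose $\Delta_n\log n\le c_\eta$. With probability at least $1-\delta$, simultaneously for all $\theta^0$ with $\|\theta^0\|\ge\eta/6$ and all $t\ge1$, the iterates $\theta^{t+1}=M_n(\theta^t)$ satisfy
$$\operatorname{dist}(\theta^t,\Sigma_\eta)\le C_\eta\,(q^t+\Delta_n).$$

The same samples are used at every step. The initial point may depend on the data and may be orthogonal to $\theta^*$. Near the saddle, sampling errors are amplified along the surface, but the distance from the surface still contracts.

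## 6 Conclusion

The cycloid is the limit of a family of attracting invariant curves, one for each SNR, whose other limit is an ellipse. At every SNR, the distance of EM from its curve is eventually smaller than the square of its estimation error. We have not proved that $\Gamma_\eta$ is convex, and we have not tracked the dependence on $\eta$ in Theorem 5.1. The full trajectory with learned, unbalanced weights also remains to be described.

# Appendix

Appendix A estimates $P$ and $Q$. Appendices B, C and D prove the results of Sections 3, 4 and 5, respectively.

## A Lemmas: The Coefficients $P$ and $Q$

Let $\nu=0$ and $0\le\alpha<1$. The density of $J$ is
$$j(w)=\frac12\int_0^\infty u^2e^{-u}\operatorname{sech}^2(uw)\,du .$$
It is smooth, positive, even and decreasing in $|w|$. Pairing $J$ with $-J$ gives
$$P=\frac{2A}\pi\int_0^\infty j(Au)D_P(u)\,du,\qquad Q=\frac{2A}\pi\int_0^\infty j(Au)D_Q(u)\,du,\tag{4}$$
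where
$$D_P(u):=\cos\vartheta(u+\alpha)+\cos\vartheta(u-\alpha),\qquad D_Q(u):=\vartheta(u+\alpha)-\vartheta(u-\alpha).$$
Both functions are nonnegative and vanish for $u\ge1+\alpha$.

**Lemma A.1.** For $0\le u'\le u\le1/2$,
$$D_P(u')\le3D_P(u),\qquad D_P(u)\ge\tfrac{\sqrt3}2\sqrt{1-\alpha^2},\qquad\alpha\le D_Q(u)\le4\pi\alpha .$$

*Proof.* Put $f(u)=\cos\vartheta(u-\alpha)$, so that $f\le D_P\le2f$. If $u\le\alpha$, then $f(u)\ge f(u')\ge f(0)=\sqrt{1-\alpha^2}$. Otherwise $f(u)\ge\sqrt3/2$. This proves the claims about $D_P$.

Since $\vartheta'\ge1$ on $[u-\alpha,u]$, we have $D_Q\ge\alpha$. For $\alpha\ge1/4$, the upper bound follows from $D_Q\le\pi$. For $\alpha<1/4$, it follows from $\vartheta'\le2$ on $[-3/4,3/4]$. ∎

**Lemma A.2.** We have $\partial\log P/\partial\log A\le1-c\min(1,A^2)$. The same bound holds for $Q$ when $\alpha>0$.

*Proof.* Let $\ell(w)=-wj'(w)/j(w)$ for $w>0$. Substituting $v=uw$ shows that $\ell(w)$ is the mean of $2v\tanh v$ under the density proportional to $v^2\operatorname{sech}^2(v)e^{-v/w}$. These densities increase with $w$ in likelihood-ratio order, so $\ell$ is increasing. Also $\ell(w)\sim24w^2$ at zero. Hence $\ell(w)\ge c\min(1,w^2)$.

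Let $D$ be $D_P$ or $D_Q$. By (4), the logarithmic derivative equals one minus the mean of $\ell(Au)$ under the density proportional to $j(Au)D(u)$. Put $u_0=\min(1/2,1/A)$. By Lemma A.1, the mass of $[0,u_0/2]$ is at most $4\pi j(0)/j(1)$ times the mass of $[u_0/2,u_0]$. Thus $\{u\ge u_0/2\}$ has mass at least $c$. On this set, $\ell(Au)\ge c\min(1,A^2)$. ∎

## B Proofs for Population EM Updates

**Proof of Theorem 3.1.** The pair $(x,\varsigma y)$ is Gaussian and independent of $\varsigma$. For nonzero $\theta\in\Pi$, the variables $\varsigma y/s$ and $\langle x,\theta\rangle/r$ are standard Gaussians with correlation $\alpha$. Their product has the law of
$$\tfrac12\big[(1+\alpha)\xi^2-(1-\alpha)\xi'^2\big].$$
In polar coordinates this is $R(\alpha+\cos\psi)$, with $\psi$ a uniform angle independent of $R$. Therefore $\langle\varsigma yx,\theta\rangle$ has the law of $R\langle\theta^*+s\omega,\theta\rangle$ for every $\theta\in\Pi$. The Cramér–Wold theorem gives the first claim.

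The component of $x$ orthogonal to $\Pi$ is centered and independent of $(y,\langle x,\theta\rangle)$, so it contributes nothing to $M$. Use $\tanh w=\mathbb E\operatorname{sgn}(w+L)$ and the symmetry of $L$, and absorb the factor $R$ into its density. This gives
$$M(\theta,\nu)=\mathbb E\big[(\theta^*+s\omega)\operatorname{sgn}(\cos\psi+\alpha+J/A)\big],$$
where $\psi$ is the angle from $\theta$ to $\omega$. For every real $v$,
$$\mathbb E\operatorname{sgn}(\cos\psi+v)=\tfrac2\pi\vartheta(v),\qquad\mathbb E[\omega\operatorname{sgn}(\cos\psi+v)]=\tfrac2\pi\cos\vartheta(v)\,\theta/r .$$
Conditioning on $J$ proves (2). ∎

**Proof of Proposition 3.2.** Write $W=y\langle x,\theta\rangle$ and $x_i=\langle x,\hat e_i\rangle$.

*Part 1.* We have $M=\nabla U$ for the smooth function $U(\theta)=\mathbb E\log\cosh W$. Its Hessian $H=\mathbb E[y^2\operatorname{sech}^2(W)xx^\top]$ is positive definite. The gradient of a finite, differentiable, strictly convex function is a bijection onto the interior of the domain of its conjugate [Rockafellar, 1970, Theorem 26.5], which is a convex set. The inverse function theorem gives smoothness of the inverse, and Cauchy–Schwarz gives $\|M\|\le s$.

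*Part 2.* In
$$H_{12}=\mathbb E\big[y^2x_1x_2\operatorname{sech}^2\big(y(ax_1+bx_2)\big)\big],$$
condition on $(y,x_1,|x_2|)$. For $a,b>0$, the sign of $x_2$ that makes $x_1x_2$ positive gives the smaller value of $\operatorname{sech}^2$. Thus $H_{12}<0$. On the axes, $H_{12}=0$ by symmetry.

The average $\bar H$ of $H$ along a segment in $\mathcal Q$ is therefore positive definite with nonpositive off-diagonal entries. Its inverse is entrywise nonnegative. The identity $\theta-\theta'=\bar H^{-1}(M(\theta)-M(\theta'))$ proves the claim.

*Part 3.* Along a ray, $\alpha$ is constant. For $r\ge\eta/6$ we have $A\ge\kappa/6$. Integrate Lemma A.2 and use $M=sP\theta/r+Q\theta^*$, whose two terms lie in $\mathcal Q$.

*Part 4.* Gaussian moments give
$$\mathbb EW^2=A^2(1+2\alpha^2),\qquad\mathbb EW^4=A^4(9+72\alpha^2+24\alpha^4)\le35A^2\,\mathbb EW^2.\tag{5}$$
Since $|\sinh w|\ge|w|$, we have $w\tanh w\ge w^2/\sqrt{1+w^2}$. Jensen's inequality under the measure weighted by $W^2$ yields
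$$\langle M(\theta),\theta\rangle=\mathbb E[W\tanh W]\ge\frac{\mathbb EW^2}{\sqrt{1+\mathbb EW^4/\mathbb EW^2}}\ge r\,m(r).$$
For $r\le\eta/6$ we have $35s^2r^2<s^4-1$, so $m(r)>r$.

*Part 5.* On either half-axis, $\|M(\theta)\|/r=\mathbb E[W\tanh W]/r^2$ is strictly decreasing in $r$. It exceeds one for small $r$ and tends to zero, so there is exactly one fixed point.

Put $u=\langle x,\theta^*\rangle$. For an even function $f$,
$$\mathbb E[f(y)\mid x]=e^{-u^2/2}\,\mathbb E_\xi[f(\xi)\cosh(u\xi)].\tag{6}$$
Taking $f(y)=y\tanh(uy)$ gives the value $u$. Hence $M(\theta^*)=\theta^*$. ∎

## C Proofs at the Population Level

### C.1 Proof of Proposition 4.2

The recurrence follows from $a^+=sP\sin\varphi+Q\eta$ and $b^+=sP\cos\varphi$.

On $[0,1-\alpha]$ we have $D_Q\ge2\alpha\ge\alpha D_P$. On $[1-\alpha,1+\alpha]$,
$$D_Q=\arccos(u-\alpha)\ge\sqrt{1-(u-\alpha)^2}=D_P.\tag{7}$$
Thus $G\ge1$.

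Suppose $\alpha\le1/2$. The function $2\alpha D_P-D_Q$ has integral zero on $[0,\infty)$, since $\int D_P=\pi/2$ and $\int D_Q=\pi\alpha$. It is nonincreasing on $[0,1-\alpha]$, because $D_P$ is even and concave on $[\alpha-1,1-\alpha]$ and $D_Q'\ge0$ on $[0,1-\alpha)$. By (7), it is nonpositive afterwards. It therefore changes sign once, from positive to negative. Integrating it against the decreasing function $j(Au)$ gives $G\le2$.

For the last claim, note that $\kappa^2\cos^2\varphi+s^{-2}=1-\alpha^2$. Lemma A.1 and (4) give
$$P\ge c\min(1,A)\sqrt{1-\alpha^2},\qquad c\,\alpha\min(1,A)\le Q\le C\min(1,A).$$
Together with the case $\alpha\le1/2$, these imply $G\le C/\sqrt{1-\alpha^2}$.

If $\eta\le1$, the matching lower bound follows from $G\ge1$. If $\eta\ge1$ and $r\ge\eta/6$, then $A\ge s^2/9$, so $Q\ge c\alpha$ and
$$P\le\sqrt{1-\alpha^2}+\mathbb E\sqrt{2|J|/A}\le\sqrt{1-\alpha^2}+C/s\le C\sqrt{1-\alpha^2}.$$
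This proves the lower bound. ∎

### C.2 Proof of Proposition 4.3

Apply (6) with $f(y)=y^2\operatorname{sech}^2(uy)$. Multiplying the density of $x_1$ by $e^{-\eta^2x_1^2/2}$ gives $s^{-1}$ times the density of $\xi'/s$. Hence $H(\theta^*)=\operatorname{diag}(\lambda_\parallel,\lambda_\perp)$, and $0<\lambda_\perp<1$.

Let $T$ be the exit time of standard Brownian motion from $[-1,1]$. Then $\operatorname{sech}w=\mathbb Ee^{-Tw^2/2}$, so $\mathbb ET=1$ and $\mathbb ET^2=5/3$. Weighting the law of $\xi^2$ by $\xi^2$ gives a chi-square variable $V$ with three degrees of freedom, which we take independent of $T$. Put $k=\kappa^2$ and $X=kTV$. Integrating out $\xi'$ gives
$$\lambda_\perp=I_1/s,\qquad\lambda_\parallel=I_3/s^3,\qquad I_i:=\mathbb E(1+X)^{-i/2},$$
with $\mathbb EX=3k$ and $\mathbb EX^2=25k^2$. Strict Jensen gives $I_3>I_1^3$, that is, $\lambda_\parallel>\lambda_\perp^3$.

It remains to show $I_3<sI_1^2$. Jensen's inequality, first under the original law and then under the law weighted by $X$, gives
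$$I_1\ge\iota:=(1+3k)^{-1/2},\qquad I_1-I_3=\mathbb E\frac{X}{(1+X)^{3/2}}\ge B:=\frac{3k}{(1+25k/3)^{3/2}} .$$
The function $v-sv^2$ decreases for $v\ge1/2$, and $\iota>1/2$. Since $s^2=1/(1-k)$,
$$I_1-sI_1^2\le\iota\big[1-(1+2k-3k^2)^{-1/2}\big].$$
For $k\ge2/3$, the right side is nonpositive. For $k<2/3$, it is at most $\iota k(1-3k/2)$, whose ratio to $B$ is
$$\frac13\Big[\Big(1-\frac{3k}2\Big)\Big(1+\frac{25k}3\Big)\Big]\Big[\frac{1+25k/3}{1+3k}\Big]^{1/2}.$$
The first bracket is at most $1+1681/1800<2$. The second is at most $59/27<9/4$. The ratio is therefore below one. In both cases $I_1-sI_1^2<I_1-I_3$, as required.

As $\eta\to0$, we have $\lambda_\perp=1-2\eta^2+\mathcal O(\eta^4)$ and $\lambda_\parallel=1-6\eta^2+\mathcal O(\eta^4)$. As $\eta\to\infty$, both $I_1$ and $I_3$ have positive limits. Thus $p\to3$ in both cases. ∎

### C.3 Proof of Proposition 4.4

For a unit vector $u\in\Pi$ with first coordinate $u_1$, and for $v\ge1$, put $F(v,u)=\mathbb E|u_1+v\cos\psi|$. Theorem 3.1 gives
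$$\mathbb E|y\langle x,u\rangle|=\eta F(s/\eta,u).$$
Also $\partial_vF=\frac2\pi\sqrt{1-u_1^2/v^2}$. Therefore
$$0\le F(s/\eta,u)-F(1,u)\le\delta_\eta:=\tfrac2\pi(s/\eta-1),\tag{8}$$
with equality on the right when $u_1=0$. Note that $0\le1/(\pi\eta^2)-\delta_\eta\le C\eta^{-4}$.

The function $F(1,u)=\mathbb E|\langle\hat e_1+\omega,u\rangle|$ is a support function. Its gradient is $\frac2\pi\big(\arcsin(u_1)\hat e_1+\sqrt{1-u_1^2}\,u\big)$, which traces $\mathcal C$. The signed distance from $\mathcal C$ is thus
$$\operatorname{sd}(\zeta)=\max_{\|u\|=1}\{\langle\zeta,u\rangle-F(1,u)\}.$$
Let $\zeta=M(\theta,\nu)/\eta$. Since $|\tanh|\le1$, (8) gives $\operatorname{sd}(\zeta)\le\delta_\eta$. This holds for every $\theta$.

For the lower bound, take $u=\theta/r$ and put $Z=\alpha+\cos\psi$. By the proof of Theorem 3.1,
$$F(s/\eta,u)-\langle\zeta,u\rangle=\frac s\eta\,\mathbb E\big[|Z|-Z\operatorname{sgn}(Z+J/A)\big]\le\frac{2s}\eta\,\mathbb E\Big[\frac{|J|}A\mathbf 1_{|Z|\le|J|/A}\Big].$$
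We have $\mathbb P(|Z|\le v)\le C\sqrt v$, uniformly in $\alpha$. Since $\mathbb E\tilde R^{-3/2}<\infty$, we also have $\mathbb E|J|^{3/2}\le C(1+|\nu|)^{3/2}$. As $A\ge\eta^2/6$ and $s/\eta\le\sqrt2$, the right side is at most $C(1+|\nu|)^{3/2}\eta^{-3}$. Both lower bounds now follow from (8). ∎

### C.4 Proof of Theorem 4.1

**Step 1: Construction.** Call $K\subset\mathcal Q$ a *lower set* if $0\le\theta'\le\theta\in K$ implies $\theta'\in K$. Let $\mathcal K$ be the family of compact lower sets containing the quarter disc $\mathcal D=\{\theta\in\mathcal Q:r\le\eta/6\}$.

For $K\in\mathcal K$, the gauge $g_K(\theta)=\inf\{\lambda>0:\theta\in\lambda K\}$ is homogeneous, nondecreasing and lower semicontinuous. It satisfies $c_Kr\le g_K\le6r/\eta$ and $K=\{g_K\le1\}$. Conversely, every function with these properties is the gauge of a member of $\mathcal K$. The properties persist under uniform limits of logarithms, so
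$$\mathsf d(K,K'):=\sup_{\theta\ne0}\big|\log(g_K(\theta)/g_{K'}(\theta))\big|$$
is a complete metric on $\mathcal K$.

We claim that $M$ maps $\mathcal K$ into itself. The range of $M$ is convex and symmetric in both axes, so $M(\mathcal Q)$ is a lower set. If $0\le\zeta\le M(\theta)$ with $\theta\in K$, then $\zeta=M(\theta')$ for some $\theta'\in\mathcal Q$. Proposition 3.2(2) gives $\theta'\le\theta$, so $M(K)$ is a lower set.

Next, for $\zeta\in\mathcal D$, minimize $U(\theta)-\langle\zeta,\theta\rangle$ over the disc of radius $\eta/6$. By Proposition 3.2(4), the outward derivative on the boundary is positive. The minimizer is therefore interior and satisfies $M(\theta)=\zeta$. It lies in $\mathcal D$ because $M$ preserves signs. Hence $\mathcal D\subset M(K)$, which proves the claim.

Now suppose $K\subset\lambda K'$ with $\lambda\ge1$. Any $\theta\in K\setminus K'$ equals $\mu\gamma$ with $g_{K'}(\gamma)=1$ and $1<\mu\le\lambda$. Since $\|\gamma\|\ge\eta/6$, Proposition 3.2(3) gives $M(\theta)\le\lambda^qM(\gamma)$. Thus $M(K)\subset\lambda^qM(K')$, and
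$$\mathsf d(M(K),M(K'))\le q\,\mathsf d(K,K').\tag{9}$$
Let $K$ be the fixed point given by Banach's theorem. Extend its gauge to $\mathbb R^d$ by $g(\theta)=g_K(|a|,\|\theta-a\hat e_1\|)$, where $a=\langle\theta,\hat e_1\rangle$. Define $\Sigma_\eta=\{g=1\}$.

**Step 2: Invariance and attraction.** Monotonicity and homogeneity make $g$ continuous in the open quadrant. There, $\{g=1\}$ is the boundary of $K$. The map $M$ is a homeomorphism onto an open set and $M(K)=K$, so it maps this boundary onto itself. On each half-axis, $M$ maps the segment belonging to $K$ increasingly onto itself. The endpoint is therefore fixed, and equals $\theta^*$ or $\theta^\perp$.

It follows that $M(\Sigma_\eta)=\Sigma_\eta$. By injectivity, $g(M(\theta))-1$ has the same sign as $g(\theta)-1$.

Let $\theta\in\mathcal Q$ have $r\ge\eta/6$, and write $\theta=\lambda\gamma$ with $g(\gamma)=1$. Apply Proposition 3.2(3) at the shorter of $\theta$ and $\gamma$. This gives $g(M(\theta))\le\lambda^q$ if $\lambda\ge1$, and $g(M(\theta))\ge\lambda^q$ if $\lambda\le1$. Therefore, by symmetry,
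$$|\log g(M(\theta))|\le q\,|\log g(\theta)|\qquad(\theta\in\mathbb R^d,\ r\ge\eta/6).\tag{10}$$
Since $r^+\ge m(r)$, every nonzero orbit enters $\{r\ge\eta/6\}$ and stays there. Hence $g(\theta^t)\to1$.

If $S\not\ni0$ is compact and $M(S)=S$, its least radius $r_0$ satisfies $r_0\ge m(r_0)$, so $r_0>\eta/6$. Taking the supremum of (10) over $S$ gives $g=1$ on $S$.

**Step 3: Low SNR.** Let $r\le\eta\le1$. Taylor expansion of $\tanh$ gives
$$M=\tfrac12\nabla\mathbb EW^2-\tfrac1{12}\nabla\mathbb EW^4+\mathcal O(\eta^5).$$
By (5),
$$a^+=a(1+3\eta^2-3r^2)+\mathcal O(\eta^5),\qquad b^+=b(1+\eta^2-3r^2)+\mathcal O(\eta^5).$$
Consequently,
$$(a^+)^2+3(b^+)^2-\eta^2=(1-6r^2)(a^2+3b^2-\eta^2)+\mathcal O(\eta^6).$$
Let $E=\{a^2+3b^2\le\eta^2\}$. The compact set $M(E)$ contains $0$, and $a^2+3b^2=\eta^2(1+\mathcal O(\eta^4))$ on its boundary. For small $\eta$, it therefore lies between $(1-C\eta^4)E$ and $(1+C\eta^4)E$. By (9),
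$$\mathsf d(E\cap\mathcal Q,K)\le\frac{C\eta^4}{1-q}\le C\eta^2 .$$
This gives the upper bound in the first part of (d).

For the lower bound, put $\beta=s^2b_\eta^2=\mathcal O(\eta^2)$. Gaussian integration by parts turns the fixed-point equation for $\theta^\perp$ into
$$1=\mathbb E[y^2\operatorname{sech}^2(b_\eta yx_2)]=s^2\big(1-3\beta+30\beta^2+\mathcal O(\beta^3)\big).$$
Thus $\beta=\kappa^2/3+10\kappa^4/9+\mathcal O(\eta^6)$, and
$$b_\eta/\eta=\big(1+\tfrac23\eta^2+\mathcal O(\eta^4)\big)/\sqrt3 .$$
So $\theta^\perp/\eta$ is at distance $\Theta(\eta^2)$ from $\mathcal E$.

**Step 4: The bounds in (b).** Every $\gamma\in\Sigma_\eta$ satisfies $\eta/6\le\|\gamma\|\le C\eta$. The upper bound follows from Step 3 for small $\eta$, and from $\|M\|\le s$ otherwise. Hence $|\log g(\theta^0)|\le C$, and (10) gives
$$\operatorname{dist}(\theta^t,\Sigma_\eta)\le C\eta\,|g(\theta^t)-1|\le C\eta q^t .$$

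This proves (3) if $|\rho^0|=1$. Otherwise, let $\tau$ be the smaller of $t$ and the first time at which $|\rho|>1/2$. By Proposition 4.2,
$$\frac{|\rho^t|}{2|\rho^0|}\le\frac{|\rho^\tau|}{|\rho^0|}\le\frac{\tan\varphi^\tau}{\tan\varphi^0}\le e^{2\kappa^2t}.$$
Thus $q^t\le(2|\rho^0/\rho^t|)^{c_0/2}$, which proves (3).

**Step 5: Regularity.** Parameterize the part of $\Gamma_\eta$ in the open quadrant by $\varphi\in(0,\pi/2)$. No two of its points are strictly ordered in both coordinates, because $g$ is monotone and homogeneous. Hence $a$ is nondecreasing and $b$ is nonincreasing in $\varphi$, and the arc has a nonzero limit at each end. By Proposition 4.2, $\varphi^+$ tends to the same endpoint as $\varphi$. The limits are therefore fixed points, so they are $\theta^\perp$ and $\theta^*$.

At $\theta^\perp$ the Jacobian is diagonal. Proposition 4.2 gives $H_{11}\ge1+\kappa^2$, and Proposition 3.2 gives $0<H_{22}\le q$. By the unstable manifold theorem [Shub, 1987], the points whose backward orbits stay near $\theta^\perp$ form a smooth graph over the $a$-axis. This graph is even by symmetry. Backward orbits on our arc move monotonically toward $\theta^\perp$, so the arc coincides near $\theta^\perp$ with half of that graph. Its forward images cover the arc except for $\theta^*$, which proves smoothness there.

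The tangent has the form $(\tau_1,-\tau_2)\ne0$ with $\tau_1,\tau_2\ge0$. In the open quadrant, its image
$$\big(H_{11}\tau_1+|H_{12}|\tau_2,\ -|H_{12}|\tau_1-H_{22}\tau_2\big)\tag{11}$$
has both coordinates nonzero. Every point of the open arc is the image of another such point. The arc is therefore a graph $a=\chi(b)$ on $0<b<b_\eta$, with $\chi$ smooth and $\chi'<0$.

As $b\to0$, we have $b^+=(\lambda_\perp+o(1))b$ and $H_{12}=\mathcal O(b)$. Put $k_*=\lambda_\parallel/\lambda_\perp^2$, which is below one by Proposition 4.3. From (11),
$$\frac{|\chi'(b^+)|}{b^+}\le(k_*+o(1))\frac{|\chi'(b)|}b+\mathcal O(1).$$
For small $b_0$, the forward images of $[b_0^+,b_0]$ cover $(0,b_0]$. Iterating the inequality gives $\chi'(b)=\mathcal O(b)$.

Next, differentiate $\chi(b^+)=M_1(\chi(b),b)$ twice, using
$$db^+/db=\lambda_\perp+o(1),\qquad d^2b^+/db^2=H_{12}\chi''(b)+\mathcal O(1).$$
With $k'=\partial_b^2M_1(\theta^*)/\lambda_\perp^2$, the result is
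$$\chi''(b^+)=(k_*+o(1))\chi''(b)+k'+o(1).$$
The same iteration shows that $\chi''$ is bounded near zero. The upper limit of $|\chi''-k'/(1-k_*)|$ is then at most $k_*$ times itself, so it is zero.

Thus $\chi$ extends to an even $C^2$ function near $0$, and $\Sigma_\eta$ is $C^2$. It is transversal to all rays, since $a\tau_2+b\tau_1>0$ along the closed arc. Hence $g$ is $C^2$ away from the origin. This completes (a).

**Step 6: The exponent.** Assume by symmetry that $a^0,b^0>0$. Since $g(\theta^t)\to1$ and $\varphi^t\to\pi/2$, we have $e_t:=\|\theta^t-\theta^*\|\to0$. By Proposition 4.3 the convergence is geometric, so $\sum_te_t<\infty$.

Because $M_2(a,0)=0$,
$$b^{t+1}=(\lambda_\perp+\mathcal O(e_t))\,b^t .$$
Put $\gamma=\theta^t/g(\theta^t)$. Since $g(M(\gamma))=1$ and $\nabla g(\theta^*)=\theta^*/\eta^2$,
$$g(\theta^{t+1})-1=\int_1^{g(\theta^t)}\big\langle\nabla g(M(\lambda\gamma)),H(\lambda\gamma)\gamma\big\rangle\,d\lambda=(\lambda_\parallel+\mathcal O(e_t))\,(g(\theta^t)-1).$$
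Neither $b^t$ nor $g(\theta^t)-1$ ever vanishes. Therefore $b^t/\lambda_\perp^t$ and $(g(\theta^t)-1)/\lambda_\parallel^t$ have finite nonzero limits.

Furthermore,
$$a^t=g(\theta^t)\,\chi\big(b^t/g(\theta^t)\big)=\eta+\mathcal O(\lambda_\parallel^t+\lambda_\perp^{2t}),$$
so $e_t\sim b^t$. Also $\operatorname{dist}(\theta^t,\Sigma_\eta)\sim\eta|g(\theta^t)-1|$. Since $\lambda_\parallel=\lambda_\perp^{p}$, this proves (c).

**Step 7: High SNR.** Every point of $\Gamma_\eta$ is the image of a point of $\Gamma_\eta$. By Appendix C.3,
$$-C\eta^{-3}\le\operatorname{sd}\le\delta_\eta\ \text{ on }\Gamma_\eta/\eta,\qquad\operatorname{sd}(\theta^\perp/\eta)\ge\delta_\eta-C\eta^{-3}.$$
It remains to show that every $\zeta\in\mathcal C$ is within $\delta_\eta+\mathcal O(\eta^{-3})$ of $\Gamma_\eta/\eta$.

Since $F(1,\cdot)\ge2/\pi$, we have $\operatorname{sd}(\lambda\zeta)\le-\frac2\pi(1-\lambda)$ for $0\le\lambda\le1$. For a large enough constant $C'$, the segment from $0$ to $(1-C'\eta^{-3})\zeta$ therefore misses $\Gamma_\eta/\eta$ and lies inside it.

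Let $u$ be the outer normal to $\mathcal C$ at $\zeta$. For $v>\delta_\eta$, the point $\zeta+vu$ lies outside $\Gamma_\eta/\eta$, because the enclosed region is contained in the range of $M/\eta$. The broken line from $(1-C'\eta^{-3})\zeta$ through $\zeta$ to $\zeta+vu$ must cross the curve. Letting $v\downarrow\delta_\eta$ completes (d). ∎

### C.5 Proof of Proposition 4.5

By symmetry, assume $\rho^0>0$ and $\mu:=\pi^*(1)-\pi^*(2)>0$. We have
$$\mathbb E[yx]=\mu\theta^*,\qquad\mathbb E[y^2xx^\top]=I+\mathcal O(\eta^2).$$
Put $v=(a,b,\nu)$. For small $\eta$ and $\|v\|$, the bound $|\tanh w-w|\le|w|^3/3$ gives
$$v^+=(a+\mu\eta\nu,\ b,\ \nu+\mu\eta a)+\mathcal O(\eta^2\|v\|+\|v\|^3).$$
Let $u=a+\nu$ and $w=\|(a-\nu,b)\|$. Up to errors of the same order, $u^+=(1+\mu\eta)u$ and $w^+\le w$. Initially, $u=\rho^0\eta$ and $w=\eta$.

Suppose that
$$u\ge\rho^0\eta,\qquad w\le\eta+u/9,\tag{12}$$
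and that $\|v\|\le h\sqrt\eta$. Then $\|v\|\le u+w\le(2+1/\rho^0)u$. Choose $h$ and then $\eta$ small in terms of $\mu$ and $\rho^0$, so that both errors are at most $\mu\eta u/10$. It follows that
$$u^+-u\ge0.9\,\mu\eta u,\qquad w^+-w\le(u^+-u)/9 .$$
Thus (12) persists and $u$ grows geometrically, up to and including the first time at which $\|v\|>h\sqrt\eta$. At that time $u\ge h\sqrt\eta/(2+1/\rho^0)$, and
$$a\ge\frac{u-w}2\ge\frac{4u}9-\frac\eta2\ge c_{\pi^*,\rho^0}\sqrt\eta .\qquad∎$$

## D Proofs at the Finite-sample Level

**Lemma D.1 (Uniform Statistical Error).** If $\Delta_n\log n\le c$, then with probability at least $1-\delta$,
$$\sup_\theta\|M_n(\theta)-M(\theta)\|\le Cs\Delta_n .$$

*Proof.* Let $\mathbb E_n$ denote the sample average, and fix a unit vector $v$. Since $\tanh w=\mathbb E\operatorname{sgn}(w+L)$,
$$\sup_\theta\big|(\mathbb E_n-\mathbb E)[\tanh(\langle yx,\theta\rangle)\langle yx,v\rangle]\big|\le Z_v:=\sup_{f\text{ affine}}\big|(\mathbb E_n-\mathbb E)[\operatorname{sgn}(f(yx))\langle yx,v\rangle]\big| .$$
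Half-spaces have VC dimension $d+1$, and the envelope $|y\langle x,v\rangle|$ has sub-exponential norm at most $Cs$. The VC entropy bound and maximal inequality [van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1] give $\mathbb EZ_v\le Cs\sqrt{d/n}$.

For an envelope with this norm, Theorem 4 of Adamczak [2008] gives
$$Z_v\le2\,\mathbb EZ_v+Cs\Big(\sqrt{u/n}+\frac{u\log n}n\Big)$$
with probability at least $1-4e^{-u}$. Take $u=d\log5+\log(8/\delta)$, and apply a union bound over a $1/2$-net of the sphere with at most $5^d$ points. With probability at least $1-\delta/2$, the second factor in $M_n$ is then uniformly within $Cs\Delta_n$ of $M$.

With probability at least $1-\delta/2$, we also have $\|\mathbb E_nxx^\top-I\|\le C\Delta_n$ [Wainwright, 2019, Chapter 6]. The bound $\|M\|\le s$ completes the proof. ∎

**Proof of Theorem 5.1.** Work on the event of Lemma D.1. Choose $c_\eta$ so that the error in that lemma is smaller than both $s$ and $m(\eta/6)-\eta/6$. By induction, every segment from $M(\theta^t)$ to $\theta^{t+1}$ lies in the shell $\eta/6\le r\le2s$.

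On this shell, $\log g$ and its gradient are bounded. The bounds depend only on $\eta$, because $g$ is obtained by rotating a fixed planar function. By (10),
$$|\log g(\theta^{t+1})|\le q\,|\log g(\theta^t)|+C_\eta\Delta_n .$$
Iterating from $t=1$ gives $|\log g(\theta^t)|\le C_\eta(q^t+\Delta_n)$. Finally,
$$\operatorname{dist}(\theta^t,\Sigma_\eta)\le s\,|g(\theta^t)-1|\le C_\eta\,|\log g(\theta^t)| .\qquad∎$$
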